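# The Exact Logarithmic Cost of Convergent Adaptive Quantization for Regular Memoryless Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

An i.i.d. source of unknown distribution is quantized with $L$ levels, at fixed rate and zero delay, and only the indices reach the decoder. The cost of adaptation is the total squared error over $n$ samples in excess of that of the optimal quantizer. We assume no parametric model, but require the source to be regular: it has a density, a fourth moment, and a unique optimal quantizer near which the distortion is smooth and nondegenerate. We construct one adaptive quantizer that converges almost surely and costs $(C+o(1))\log n$ on every regular source, where
$$C=\sum_i(\sqrt{a_i}+\sqrt\gamma)^2 .$$
The $a_i$ come from Pollard's central limit theorem, and $\gamma$ is the least distortion paid per unit of Fisher information when cell boundaries are moved. In a local, almost-everywhere sense, no convergent adaptive quantizer has a smaller constant, and every backward adaptive quantizer costs at least order $\sqrt n$ infinitely often. For positive scalar densities with finite Fisher information, as $L$ grows through regular values, $C$ is asymptotic to the constant of a decoder given the unquantized past for free.

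**Index terms:** Adaptive quantization, backward adaptation, zero-delay coding, non-parametric estimation, Fisher information, redundancy.

## 1 Introduction

The encoder of an adaptive quantizer sees the data, but it is the decoder that needs the codebook. Forward adaptation bridges this gap with overhead. Backward adaptation lets both ends learn from past indices alone. Jörnsten and Yu [10] compared a parametric backward method with a non-parametric forward one. They observed that the optimal quantizer can be estimated at the parametric rate without a model, and found experimentally that at low rates the overhead consumes the gain. Can one dispense with both the model and the overhead and keep the parametric rate? If so, what is lost?

We answer these questions for fixed-rate, zero-delay quantization of regular i.i.d. sources in any dimension. Backward adaptation cannot keep the parametric rate. An encoder that remembers the unquantized past can keep it, by displacing its cell boundaries slightly and so steering the decoder's codebook. We find the exact constant for quantizers that converge to the optimal one. This requirement excludes, in particular, interrupting the index stream infinitely often to send overhead.

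Non-parametric backward quantizers were proposed by Ortega and Vetterli [14]. The conflict between exploration and exploitation in backward adaptation is raised by Zamir and Rose [24], and Weinberger and Zamir [20] give bandit upper bounds in a variable-rate model. For our coding model, the best universal guarantees that we know come from the theory of bounded individual sequences ([13], [21], [8]). They give total excess distortion of order $\sqrt n$ up to logarithms, and without regularity that order cannot be improved in the minimax sense [3]. Under regularity, excess distortion of order $1/n$ per sample, or nearly so, is known for empirically designed quantizers ([15], [1], [12]), but these results hand the design to the decoder for free. Two-stage block codes [6] pay for the description, but allow delay.

Several ideas are borrowed. Conveying a message through the choice of quantizer is familiar in data hiding [5]. Our steering loop is a feedback scheme of Schalkwijk–Kailath type [17], and its variance trade-off is that of Gaussian sequential rate-distortion theory (cf. [18]). Refinements of a learned model are sent to a remote controller in [9]. The almost-everywhere form of the lower bounds follows Rissanen [16], and the passage to sample paths follows Barron [2]. The main new step is a converse that holds for arbitrary encoders with memory, whose channel noise is the source being learned.

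Section 2 fixes the model and treats backward adaptation. Section 3 states the coding theorem and its converse. Section 4 evaluates the constant for scalar quantizers, and Section 5 lists what remains open. The two long proofs are in the Appendix.

## 2 Backward Adaptive Quantization

Let $X_1,X_2,\dots$ be i.i.d. with law $P$ on $\mathbb R^d$. Fix $L\ge2$ and put $N=Ld$. Logarithms are natural. For a codebook $z=(z_1,\dots,z_L)\in\mathbb R^N$ and a measurable partition $Q:\mathbb R^d\to\{1,\dots,L\}$, write
$$D(z,Q)=E|X-z_{Q(X)}|^2,\qquad D(z)=\min_QD(z,Q),\qquad D^*=\min_zD(z).$$

A *code* chooses a codebook $Z_t$ as a function of the past indices $Y^{t-1}$, and a partition $Q_t$ as a function of $X^{t-1}$. It sends $Y_t=Q_t(X_t)$ and reproduces $X_t$ by $Z_{t,Y_t}$. Every fixed-rate zero-delay code has this form. An independent random seed may be included as $X_0=Y_0$ without changing any proof. Put
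$$r_t=D(Z_t,Q_t)-D^*\ge0,\qquad R_n(P)=\sum_{t\le n}Er_t=E\sum_{t\le n}|X_t-Z_{t,Y_t}|^2-nD^*.$$
The code is *backward* if $Q_t$ also depends only on $Y^{t-1}$. It is *convergent* at $P$ if $r_t\to0$ almost surely.

Cell boundaries are moved by weights $\alpha\in\mathbb R^L$. Let $B_j(z,\alpha)$ be the set on which $j$ minimizes $|x-z_j|^2-\alpha_j$, with ties going to the smallest index. Let $p_j(z,\alpha)$ be its probability, and
$$\Phi(z,\alpha)=E\min_j\big(|X-z_j|^2-\alpha_j\big).$$
We call $P$ *regular* if:

1. $P$ has a density and $E|X|^4<\infty$;
2. $D$ has a minimizer $c$ that is unique up to relabeling;
3. $\Phi$ is $C^2$ near $(c,0)$, the matrix $H=\frac12\nabla_z^2\Phi(c,0)$ is positive definite, and $\Lambda=-\nabla^2_\alpha\Phi(c,0)$ has positive diagonal.

These are conditions of Pollard's type [15]. Examples are given in Section 4.

Write $B_j$ and $p_j$ for the cells and probabilities at $(c,0)$. Let $\xi(x,z)\in\mathbb R^N$ have blocks $(x-z_j)1\{x\in B_j(z,0)\}$, and let $V$ be the covariance of $\xi(X,c)$, which is positive definite. Near $(c,0)$,
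$$\nabla D(z)=-2E\xi(X,z),\qquad \nabla_\alpha\Phi(z,\alpha)=-p(z,\alpha).\tag{1}$$
Also, $D(z)\to D^*$ forces $z\to c$ up to relabeling, since a codeword escaping to infinity leaves at best the strictly larger distortion of $L-1$ levels.

Let $a_1,\dots,a_N$ be the eigenvalues of $H^{-1}V$, and define
$$\frac1{2\gamma}=\max_{u\ne0}\frac{u^T\Lambda u}{\sum_jp_ju_j^2},\qquad C_0(P)=\sum_{i=1}^Na_i,\qquad C(P)=\sum_{i=1}^N(\sqrt{a_i}+\sqrt\gamma)^2.\tag{2}$$

Our lower bounds use perturbations of $P$ that move the centroids and leave the cell probabilities alone. Take compact sets $K_j$ of positive probability in the interiors of the $B_j$. For $\eta\in\mathbb R^N$, multiply the density on each $K_j$ by
$$e^{\eta_j\cdot x}\big/E[e^{\eta_j\cdot X}\mid X\in K_j],$$
and leave it unchanged elsewhere. Let $\theta_j$ be the resulting change in $\int_{K_j}x\,dP$.

The Jacobian of $\eta\mapsto\theta$ is the positive definite block-diagonal matrix $V_\theta$ with blocks $P(K_j)\,\mathrm{Cov}_\theta(X\mid K_j)$. We may therefore index the family as $P_\theta$, with $\theta$ in a small ball $\Theta$ about $0$. Quantities computed under $P_\theta$ carry a subscript $\theta$.

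Call a codebook *aligned* if none of its relabelings is nearer to $c$. In lower bounds we may take every $Z_t$ aligned, since both ends can rename the indices. Write $|v|_*^2=v^TH^{-1}v$.

**Proposition 2.1** *Let $P$ be regular and $0<\delta<1$. One can choose the $K_j$, an open ball $\mathcal U$ about $c$, a number $\rho>0$ and $\Theta$ so that the following hold for all $\theta\in\Theta$.*

*(a) $P_\theta$ is regular with optimal codebook $c(\theta)\in\mathcal U$. Moreover $|dP_\theta/dP-1|\le\delta$, $V_\theta\succeq(1-\delta)V$ and $C(P_\theta)\le(1+\delta)C(P)$.*

*(b) Put $\zeta(z)=\frac12\nabla D(z)$ and $\nu(z)=p(z,0)$ for $z\in\mathcal U$, and $\zeta(z)=0$, $\nu(z)=p$ otherwise. For every aligned $z$,*
$$D_\theta(z)-D_\theta^*\ge(1-\delta)\,|\theta-\zeta(z)|_*^2.\tag{3}$$

*(c) If $z\in\mathcal U$ and the law $q$ of $Q(X)$ under $P_\theta$ satisfies $|q-\nu(z)|\le\rho$, then*
$$D_\theta(z,Q)-D_\theta(z)\ge(1-\delta)\,2\gamma\,\mathrm{KL}(q\,\|\,\nu(z)).\tag{4}$$

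*Proof:* Take the $K_j$ so large that $V_0\succ(1-\delta)V$. Take $\mathcal U$ and $\alpha_0>0$ so small that $K_j\subset B_j(z,\alpha)$ whenever $z\in\mathcal U$ and $|\alpha|\le\alpha_0$. The measure $P_\theta-P$ lives on the $K_j$ and gives each of them mass zero. Hence, for these $(z,\alpha)$,
$$\Phi_\theta(z,\alpha)=\Phi(z,\alpha)-2\theta\cdot z+\mathrm{const}(\theta).$$
By shrinking $\mathcal U$ and $\alpha_0$, we make the second derivatives as close as we wish to their values at $(c,0)$.

As $\theta\to0$, $D_\theta/D\to1$ uniformly. So for small $\Theta$, $D_\theta-D_\theta^*$ is bounded away from zero at aligned $z\notin\mathcal U$, which gives (3) there. On $\mathcal U$, $D_\theta$ is strictly convex, with gradient $2(\zeta-\theta)$ and Hessian close to $2H$. This gives the rest of (3), and (a) follows by continuity.

For (c), every $|\alpha|\le\alpha_0$ satisfies
$$D_\theta(z,Q)\ge\Phi_\theta(z,\alpha)+\alpha\cdot q=D_\theta(z)+\alpha\cdot(q-\nu)-\tfrac12\alpha^T\Lambda'\alpha,$$
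with $\Lambda'$ close to $\Lambda$. Choose $\alpha_j=2\gamma(q_j-\nu_j)/p_j$ and put $\chi^2=\sum_j(q_j-\nu_j)^2/p_j$. Then $\alpha\cdot(q-\nu)=2\gamma\chi^2$, and $\alpha^T\Lambda\alpha\le2\gamma\chi^2$ by (2). Finally, $\chi^2$ equals $2\,\mathrm{KL}(q\|\nu)$ up to a relative error that is small with $\mathcal U$ and $\rho$. ∎

**Theorem 2.1** *Let $P$ be regular, and take the family of Proposition 2.1. There is $\kappa>0$ such that every backward code satisfies*
$$\limsup_n R_n(P_\theta)/\sqrt n\ge\kappa\quad\text{for Lebesgue almost every }\theta\in\Theta .$$

*Proof:* The argument resembles that for uninformative prices in [4]. Fix an aligned $z$ and a partition $Q$, with index laws $q^\theta$, and put $r=D_\theta(z,Q)-D_\theta^*$. We claim that, uniformly,
$$\mathrm{KL}(q^\theta\|q^{\theta'})=O(|\theta-\theta'|^2\,r).$$
Since $|dP_{\theta'}/dP_\theta-1|=O(|\theta-\theta'|)$, only small $r$ needs attention. Then $z\in\mathcal U$, and sending an index other than $j$ on $K_j$ adds at least $\alpha_0$ to the squared error. Hence $P_\theta(X\in K_j,\,Q(X)\ne j)=O(r)$, and the index probabilities are bounded below. Each $K_j$ has the same mass under both laws, so $|q^\theta-q^{\theta'}|=O(|\theta-\theta'|r)$. The claim follows.

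Let $\bar\zeta_n=n^{-1}\sum_{t\le n}\zeta(Z_t)$. For a backward code, the chain rule and (3) give a constant $\kappa_1$ with
$$\mathrm{KL}(P_\theta^{Y^n}\|P_{\theta'}^{Y^n})\le\kappa_1|\theta-\theta'|^2R_n(P_\theta),\qquad E_\theta|\bar\zeta_n-\theta|^2\le\kappa_1R_n(P_\theta)/n.$$

Suppose the conclusion fails. Then for some $n_0$, a set of $\theta$ of positive measure has $R_n\le\kappa\sqrt n$ for all $n\ge n_0$. By Steinhaus's theorem, for all large $n$ this set contains two points at distance $n^{-1/4}$. Their index sequences have divergence at most $\kappa_1\kappa$. Yet choosing the point nearer to $\bar\zeta_n$ errs with probability at most $4\kappa_1\kappa$ under each. For small $\kappa$ this contradicts Pinsker's inequality. ∎

## 3 Convergent Adaptive Quantization

**Theorem 3.1** *For each $d$ and $L$ there is a deterministic code, depending neither on $P$ nor on $n$, which at every regular $P$ is convergent and satisfies*
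$$\lim_{n\to\infty}R_n(P)/\log n=C(P).$$

*Proof:* See Appendix.

**Theorem 3.2** *Let $P$ be regular and $0<\delta<1$, and take the family of Proposition 2.1. For every code and Lebesgue almost every $\theta\in\Theta$, the following hold $P_\theta$-almost surely.*

*(i) $\liminf_n(\log n)^{-1}\sum_{t\le n}r_t\ge(1-\delta)^2C_0(P)$. This remains true if $Z_t$ may depend on all of $X^{t-1}$.*

*(ii) On the event $\{r_t\to0\}$,*
$$\liminf_n\frac1{\log n}\sum_{t\le n}r_t\ge(1-\delta)^2C(P).$$

*Proof:* See Appendix.

**Corollary 3.1** *Let $P$ be regular, and let $\mathcal N_\delta$ consist of the regular $P'\ll P$ with $|dP'/dP-1|\le\delta$. Among codes convergent at every regular source, the least value of*
$$\lim_{\delta\to0}\ \sup_{P'\in\mathcal N_\delta}\ \liminf_{n\to\infty}\frac{R_n(P')}{C(P')\log n}$$
*is $1$.*

*Proof:* Combine Theorem 3.1 with Theorem 3.2(ii), Fatou's lemma and Proposition 2.1(a). ∎

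**Remark 3.1** The constant splits as $C=C_0+N\gamma+2\sqrt\gamma\sum_i\sqrt{a_i}$. The first term is the cost of estimating the codebook. The second buys the usual $\frac N2\log n$ nats of description, at the price of $2\gamma$ per nat set by (4). The third arises because the estimate keeps moving while it is being described.

The code of Theorem 3.1 works in rounds of $N$ pairs of samples. The encoder keeps a private estimate $x_m$ of $c$, and both ends keep the codebook $z_m$. We describe round $m$ using the true $H,V,\Lambda,p$. The Appendix replaces them by estimates.

Let $u$ attain the maximum in (2), with $\sum p_ju_j^2=1$. Then $\sum p_ju_j=0$, because $\Lambda\mathbf 1=0$. Put
$$T=(2NH)^{1/2},\qquad A=H^{-1/2}VH^{-1/2},\qquad S=(\gamma A)^{1/2},\qquad F=(A+S)^{1/2}.$$
The encoder forms $v=FS^{-1}T(x_m-z_m)$. It quantizes the two samples of pair $i$ with codebook $z_m$ and weights $+\sqrt2\,\gamma v_iu$ and $-\sqrt2\,\gamma v_iu$. From the resulting indices $Y,Y'$, both ends compute $y_i=(u_Y-u_{Y'})/\sqrt2$. The opposite signs cancel the unknown cell probabilities from the mean of $y_i$. The updates are
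$$z_{m+1}=z_m+\frac{T^{-1}Fy}{m},\qquad x_{m+1}=x_m+\frac{H^{-1}\bar\xi_m}{m},\tag{5}$$
where $\bar\xi_m$ is the average of $\xi(X,x_m)1\{|X|\le m^{1/4}\}$ over the round.

## 4 Scalar Quantizers

Let $d=1$, with density $f$, optimal thresholds $b_j=(c_j+c_{j+1})/2$ and gaps $\Delta_j=c_{j+1}-c_j$. Suppose $f$ is continuous and positive near each $b_j$. Differentiating (1) shows that $\Phi$ is $C^2$ near $(c,0)$, with
$$v^THv=\sum_jp_jv_j^2-\frac14\sum_{j<L}f(b_j)\Delta_j(v_j+v_{j+1})^2,\qquad u^T\Lambda u=\sum_{j<L}\frac{f(b_j)}{2\Delta_j}(u_j-u_{j+1})^2.$$

For a standard Gaussian source and $L=2$, the $a_i$ are $1$ and $1-2/\pi$, and $\gamma=1$. Thus $C_0\approx1.36$ and $C\approx6.57$.

For the uniform source on $[0,1]$,
$$a_i=\frac1{12L^2\sin^2(\pi i/2L)},\qquad \gamma=\frac1{4L^2\cos^2(\pi/2L)}.$$
Here $C_0=(2L^2+1)/(36L^2)$ and $C-C_0=O(L^{-1}\log L)$.

Now let $f$ be positive and absolutely continuous on $\mathbb R$, with finite Fisher information for location, $I_c=\int f'^2/f$. Integration by parts gives
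$$v^THv=-\sum_jv_j^2\,p_j\,\mathrm{Cov}\Big(X,\frac{f'}{f}(X)\,\Big|\,B_j\Big)+\frac14\sum_{j<L}f(b_j)\Delta_j(v_j-v_{j+1})^2.\tag{6}$$
Log-concave densities have a unique optimal quantizer [11]. By (6), generalized Gaussian sources with shape parameter greater than $1$ are therefore regular for every $L$. The Laplacian source is regular exactly when $L$ is odd.

The next result shows that at high rate, adaptation is insensitive to whether the decoder has a free side channel. The loss is controlled by the Fisher information lost in quantization, the location analogue of the quantity studied in [10]:
$$I_c-I_q=\sum_jp_j\,\mathrm{Var}\big((f'/f)(X)\mid B_j\big).$$

**Corollary 4.1** *Let $f$ be positive and absolutely continuous on $\mathbb R$, with $I_c<\infty$. As $L\to\infty$ through values at which $P$ is regular,*
$$1\le C(P)/C_0(P)\le1+O\big((I_c-I_q)^{1/4}\big)\to1.$$

*Proof:* Minkowski's inequality gives $\sqrt C\le\sqrt{C_0}+\sqrt{L\gamma}$. By (6) and Cauchy–Schwarz,
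$$C_0\ge\frac{\mathbf 1^TV\mathbf 1}{\mathbf 1^TH\mathbf 1}\ge\sqrt{\frac{D^*}{I_c-I_q}}.$$
A finite fourth moment gives $D^*=O(L^{-2})$ (Pierce's lemma, see [7]).

On any compact interval $I$, $f$ is bounded below, so $\sum_j|B_j\cap I|^3=O(D^*)$. Thus cells shrink locally, and approximating $f'/f$ in $L^2(P)$ by continuous functions of compact support gives $I_c-I_q\to0$. The same bound yields a cell inside $[-1,1]$ with $|B_j|^2=O(D^*)$. For that cell, $\Delta_j\le2|B_j|$ and
$$\gamma\le\frac{p_j}{2\Lambda_{jj}}\le\frac{p_j\Delta_j}{f(b_j)}=O(D^*).$$
Hence $L\gamma/C_0=O(\sqrt{I_c-I_q})$. ∎

## 5 Concluding Remarks

For regular memoryless sources, adaptation at the parametric rate needs neither a parametric model nor separately transmitted overhead. It does need an encoder that uses the unquantized past.

The constant $C$ is proved optimal among convergent codes. For codes that need not converge, we have placed the best constant between $C_0$ and $C$. Corollary 4.1 closes this gap at high rate, but we have not closed it for fixed $L$. The limit in Theorem 3.1 is pointwise in $P$. Entropy coding, look-ahead within a batch and locally varying statistics all matter in subband coding and lie outside the present model.

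## Appendix

Part (a) of the following lemma is the martingale strong law ([22], Chapter 12). Part (b) is a quadratic strong law of the kind in [19].

**Lemma A.1** *(a) A martingale $M_n$ with square-integrable increments satisfies $M_n=o(\langle M\rangle_n)+O(1)$ almost surely.*

*(b) Let $w_t$ be uniformly bounded vector martingale differences with partial sums $W_t$. Almost surely on the event that their conditional covariances tend to $\Sigma$,*
$$\sum_{t\le n}t^{-2}W_{t-1}W_{t-1}^T=\Sigma\log n+o(\log n).$$

*Proof of (b):* By polarization, take $w_t$ scalar. Sum the identity
$$\frac{W_{t-1}^2}{t(t+1)}=\frac{w_t^2+2W_{t-1}w_t}{t+1}+\frac{W_{t-1}^2}t-\frac{W_t^2}{t+1}.$$
By (a), $\sum w_t^2/(t+1)=\Sigma\log n+o(\log n)$, and the cross terms sum to $o(\sum W_{t-1}^2/t^2)+O(1)$. Azuma's maximal inequality along powers of two gives $W_n^2/n=O(\log\log n)$. ∎

### Proof of Theorem 3.2

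Give $\theta$ a $C^1$ prior density that is positive inside $\Theta$ and vanishes on its boundary. By Fubini's theorem it suffices to argue almost surely under the joint law. Put
$$U_n=\log n+\sum_{t\le n}r_t,\qquad \zeta_t=\zeta(Z_t),\qquad \nu_t=\nu(Z_t).$$
Let $q_t$ be the law of $Y_t$ given $\theta$ and $X^{t-1}$. Unmarked sums run over $t\le n$.

Let $w_\theta(x)\in\mathbb R^N$ have blocks $(x-E_\theta[X\mid K_j])1\{x\in K_j\}$. This is the score for $\eta$. It is bounded and has covariance $V_\theta$. Define
$$w_t=w_\theta(X_t),\qquad W_t=\sum_{s\le t}w_s,\qquad \varepsilon_t=W_{t-1}/t,\qquad e_t=\theta+\varepsilon_t-\zeta_t.$$
Thus $\varepsilon_t$ represents the encoder's estimation error, and $e_t$ the decoder's lag behind the encoder. Lemma A.1 and (3) give
$$\sum\varepsilon_t\varepsilon_t^T=V_\theta\log n+o(\log n),\qquad \sum|e_t|^2=O(U_n).$$

**Step 1: The two errors are orthogonal.** Let $\pi$ be the prior density of $\eta$. Integration by parts gives
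$$E[W_t\mid X^t]=-E[\nabla\log\pi(\eta)\mid X^t].$$
The right side converges almost surely, since $\int|\nabla\pi|<\infty$.

Put $\bar\theta_t=E[\theta\mid X^{t-1}]$, and let $n_{t,j}$ count the visits to $K_j$ up to time $t$. Block $j$ of $W_t-E[W_t\mid X^t]$ equals $n_{t,j}(\bar\theta_{t+1,j}-\theta_j)/P(K_j)$. Since $n_{t,j}/t\to P(K_j)$,
$$\bar\theta_t-\theta=\varepsilon_t+o(|\varepsilon_t|)+O(1/t).\tag{7}$$

Let $h$ be the function $w_\theta$ at $\theta=0$, so that $E_\theta h(X)=\theta$. Put $\bar e_t=\bar\theta_t-\zeta_t$, a bounded function of $X^{t-1}$. Then
$$\sum\bar e_t\,(h(X_t)-\theta)^T\qquad\text{and}\qquad\sum\bar e_t\,(h(X_t)-\bar\theta_t)^T$$
are martingales, for the filtrations $\sigma(\theta,X^t)$ and $\sigma(X^t)$ respectively. Both have predictable variation $O(U_n)$, so both are $o(U_n)$. Subtract them, and use (7) and Cauchy–Schwarz:
$$\sum e_t\varepsilon_t^T=o(U_n).\tag{8}$$
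Since $\theta-\zeta_t=e_t-\varepsilon_t$, it follows that
$$\sum|\theta-\zeta_t|_*^2=\sum|e_t|_*^2+\mathrm{tr}(H^{-1}V_\theta)\log n+o(U_n).\tag{9}$$
With (3) and $V_\theta\succeq(1-\delta)V$, this proves (i). So far we have used only that $Z_t$ is a function of $X^{t-1}$.

**Step 2: Replacing the data.** Let $\mathcal E=\{r_t\to0\}$, and let $B_j^\theta$ and $p_j^\theta$ be the optimal cells and probabilities for $P_\theta$. On $\mathcal E$ we have $Z_t\to c(\theta)$ and $D_\theta(Z_t,Q_t)-D_\theta(Z_t)\to0$. Ties have probability zero, so $P_\theta(Q_t^{-1}(j)\,\triangle\,B_j^\theta)\to0$ for each $j$. In particular, $q_t$ and $\nu_t$ both tend to $p^\theta$.

Given $\theta$, the past and $Y_t=j$, the sample $X_t$ has law $P_\theta(\cdot\mid Q_t^{-1}(j))$. Using fresh randomness, couple it maximally with a variable $X'_t$ of law $P_\theta(\cdot\mid B_j^\theta)$. Define $w'_t,W'_t,\varepsilon'_t,e'_t$ from the $X'_t$ as above, keeping the same $\zeta_t$. From now on the past includes the primed variables.

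The function $w_\theta$ has mean zero on each $B_j^\theta$, which contains $K_j$. Hence both $w_t$ and $w_t'$ are martingale differences. On $\mathcal E$, the conditional probability that they differ tends to zero. Lemma A.1(b), applied to $w_t-w_t'$, gives
$$\sum|\varepsilon_t-\varepsilon'_t|^2=\sum|e_t-e_t'|^2=o(\log n)\quad\text{on }\mathcal E.\tag{10}$$

**Step 3: A reversed martingale.** Define a reference law $\tilde P$ as follows. The parameter $\theta$ has its prior. Independently of $\theta$, each $Y_t$ has law $\nu_t$ given $Y^{t-1}$. Given $(\theta,Y^n)$, the $X'_t$ are independent with laws $P_\theta(\cdot\mid B^\theta_{Y_t})$.

The true transition law of $(Y_t,X'_t)$ differs from this only in having $q_t$ in place of $\nu_t$. Integrating successively over $t=n,\dots,1$, we obtain for every $\Psi(\theta,Y^n,X'^n)\ge0$
$$E\Big[\Psi\prod_{t\le n}\frac{\nu_t(Y_t)}{q_t(Y_t)}\Big]\le\tilde E\,\Psi.\tag{11}$$

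Let $a_i(\theta)\ge(1-\delta)a_i$ be the eigenvalues of $H^{-1}V_\theta$, and put
$$M=\gamma^{-1/2}\,V_\theta^{-1/2}\big(V_\theta^{1/2}H^{-1}V_\theta^{1/2}\big)^{1/2}V_\theta^{-1/2}.$$
Then
$$\gamma MV_\theta M=H^{-1},\qquad \mathrm{tr}(MV_\theta)=\gamma^{-1/2}\sum_i\sqrt{a_i(\theta)}.\tag{12}$$
With $\mathcal I_t=\{s\le t:Y_s=Y_t\}$, define
$$\lambda_t=M\Big(\theta-\zeta_t+\frac{W'_t}t\Big)=M\Big(e'_t+\frac{w'_t}t\Big),\qquad G_t=\frac{\exp(\lambda_t\cdot w'_t)}{|\mathcal I_t|^{-1}\sum_{s\in\mathcal I_t}\exp(\lambda_t\cdot w'_s)}.$$

Let $\mathcal G_t$ be generated by $\theta$, $Y^n$, the variables $w'_{t+1},\dots,w'_n$, and the $L$ multisets $\{w'_s:s\le t,\ Y_s=j\}$. These $\sigma$-fields decrease in $t$. The vector $\lambda_t$ is $\mathcal G_t$-measurable, and $G_t$ is $\mathcal G_{t-1}$-measurable.

Under $\tilde P$, the observations carrying the same index are exchangeable. So, given $\mathcal G_t$, the variable $w'_t$ is uniform on its multiset, and $\tilde E[G_t\mid\mathcal G_t]=1$. Integrating out $G_1,G_2,\dots$ in that order gives
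$$\tilde E\Big[\prod_{t\le n}G_t\,\Big|\,\theta,Y^n\Big]=1.$$

Next put $\bar\zeta_n=n^{-1}\sum\zeta_t$ and
$$\varphi_n=n^{N/2}\big(1+n|\theta-\bar\zeta_n|^2\big)^{-N}.$$
Under $\tilde P$, $\theta$ has a bounded density and is independent of $\bar\zeta_n$, so $\tilde E\varphi_n=O(1)$. Under the true law, $n|\theta-\bar\zeta_n|^2\le\sum|\theta-\zeta_t|^2=O(U_n)$, so $\log\varphi_n\ge\frac N2\log n-o(U_n)$.

Apply (11) to $\Psi=\varphi_n\prod G_t$. Markov's inequality and the Borel–Cantelli lemma give, almost surely along $n=2^k$,
$$\sum\log\frac{q_t(Y_t)}{\nu_t(Y_t)}\ge\frac N2\log n+\sum\log G_t-o(U_n).\tag{13}$$

**Step 4: Evaluation on $\mathcal E$.** The terms on the left of (13) have conditional means $\mathrm{KL}(q_t\|\nu_t)$. By (4), their conditional variances are eventually $O(|q_t-\nu_t|^2)=O(r_t)$. So the left side equals $\sum\mathrm{KL}(q_t\|\nu_t)+o(U_n)$.

The conditional covariance of $w_t'$ tends to $V_\theta$. Hence Lemma A.1(a) gives, for the numerators of the $G_t$,
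$$\sum\lambda_t\cdot w'_t=\sum Me'_t\cdot w'_t+\sum\frac{Mw'_t\cdot w'_t}t=\mathrm{tr}(MV_\theta)\log n+o(U_n).$$

For the denominators, write $j=Y_t$. The vectors $w'_s$ with $s\in\mathcal I_t$ vanish outside block $j$, where they sum to $W'_{t,j}$. By Lemma A.1(a), $|\mathcal I_t|/t=p_j^\theta+o(1)$, and their empirical second moment is $V_{\theta,j}/p_j^\theta+o(1)$. Here $V_{\theta,j}$ is block $j$ of $V_\theta$. Also $\lambda_t\to0$.

Expand the exponential and use $\log(1+y)\le y$. The logarithm of the denominator is then at most
$$\frac1{p_j^\theta}\Big[(Me'_t)_j\cdot\varepsilon'_{t,j}+\frac12(Me'_t)_j^TV_{\theta,j}(Me'_t)_j\Big]+o(\tau_t),$$
where $\tau_t=|e'_t|^2+|\varepsilon'_t|^2+1/t$ is bounded and $\sum\tau_t=O(U_n)$.

For each fixed $j$, the bracket is predictable and $O(\tau_t)$. By Lemma A.1(a), we may average over $j\sim q_t$ at a total error of $o(U_n)$. Since $q_t\to p^\theta$,
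$$\sum\log G_t\ge\mathrm{tr}(MV_\theta)\log n-\sum Me'_t\cdot\varepsilon'_t-\frac12\sum e_t'^TMV_\theta Me'_t-o(U_n).$$
By (10) we may drop the primes, and then (8) removes the middle sum. Combining this with (12) and (13), along $n=2^k$,
$$2\gamma\sum\mathrm{KL}(q_t\|\nu_t)\ge\Big(N\gamma+2\sqrt\gamma\sum_i\sqrt{a_i(\theta)}\Big)\log n-\sum|e_t|_*^2-o(U_n).$$

Add (9). The lag terms $\sum|e_t|_*^2$ cancel, and (3) and (4) yield
$$\sum r_t\ge(1-\delta)\sum_i\big(\sqrt{a_i(\theta)}+\sqrt\gamma\big)^2\log n-o(U_n).$$
This proves (ii) along powers of two. Since $r_t\ge0$, it holds along all $n$. ∎

### Proof of Theorem 3.1

Start from $x=z=0$ and put $m_k=2^{3^k}$. Stage $k=3,4,\dots$ consists of a tuning interval, during which $x$ and $z$ are frozen, followed by the rounds $m_k\le m<m_{k+1}$ of (5). Call a sequence of events *negligible* if their probabilities are $O(m_k^{-s})$ for every $s$. A probability bound $\exp(-4^k/\mathrm{poly}(k))$ suffices. Implied constants may depend on $P$.

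**Step 1: Estimating the tuning.** The interval begins with two batches of $4^k$ samples, quantized with zero weights. For estimation, the encoder replaces samples of norm above $k^2$ by $0$.

Let $\hat\Phi$ be the empirical version of $\Phi$ from the first batch. On $\{|z|\le k+2,\ |\alpha|\le2\}$, the truncation bias is $O(k^{-4})$ by the fourth moment condition. Hoeffding's inequality on a grid of polynomial size gives $|\hat\Phi-\Phi|=O(k^{-4})$ uniformly on this set, outside a negligible event.

Let $\hat c$ minimize $\hat\Phi(\cdot,0)$ over $|z|\le k$, labeled to be nearest to the current $z$. Then $|\hat c-c|=O(k^{-2})$ for a suitable labeling of $c$. Difference quotients of $\hat\Phi$ at $(\hat c,0)$ with step $1/k$ estimate $p$, $H$ and $\Lambda$. The second-batch average of $\xi(X,\hat c)\xi(X,\hat c)^T$ estimates $V$. Outside a negligible event, all these errors are bounded by a deterministic $o(1)$.

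The encoder computes $\gamma,u,T,S,F$ from the estimates, using fixed defaults if they are undefined. It rounds the entries of $\hat c$, $u$ and $T^{-1}F$ to multiples of $k^{-2}$ in $[-k,k]$. This gives a message of predetermined length $O(\log k)$ bits. Even when the maximizer in (2) is not unique, the rounded $u$ satisfies
$$u^T\Lambda u\to\frac1{2\gamma},\qquad \sum_jp_ju_j^2\to1,\qquad \sum_jp_ju_j\to0.$$

**Step 2: Conveying the tuning.** For the frozen $z$, put $g(x)=|x-z_1|^2-\min_{j>1}|x-z_j|^2$. Let $\beta$ be $1/k$ plus the empirical $(2/k)$-quantile of $|g(X)|$ in the untruncated second batch. By the Dvoretzky–Kiefer–Wolfowitz inequality, outside a negligible event $P(|g(X)|<\beta)\ge1/k$, whatever $z$ is. If $z$ is near $c$, then also $\beta=O(1/k)$, because $\Lambda_{11}>0$.

A *marked* pair of samples is quantized with weights $\pm(\beta,0,\dots,0)$, and an unmarked pair with zero weights. The statistic $1\{Y=1\}-1\{Y'=1\}$ has mean at least $1/k$ for a marked pair and mean zero otherwise. The decoder reads a slot of $s$ pairs as marked if the average statistic exceeds $1/(2k)$. By Hoeffding's inequality, it misreads with probability at most $\exp(-s/(8k^2))$.

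Each bit is sent by marking, or not marking, a slot of $k^4$ pairs. The encoder knows the indices, and so knows whether the bit was misread. In the spirit of [23], a second slot of $4^k$ pairs follows, marked exactly when the first was misread. The decoder flips its decision if it reads this slot as marked.

The final error event is negligible. Given a good $\beta$, the expected number of marked pairs per bit is at most
$$k^4+4^ke^{-k^2/8}=O(k^4).$$

Let $\bar c$ be the decoded codebook. Each of $x,z$ that is farther than $1/k$ from $\bar c$ is now reset to $\bar c$. During the rounds of the stage, both ends use the decoded $u$ and $T^{-1}F$, and the encoder uses its own estimates for the rest. Say that the tuning *succeeds* if none of the negligible events in Steps 1 and 2 occurs.

**Step 3: Linearizing the rounds.** Fix a large $k$, and follow the code from round $m_{k-1}$ to the end of stage $k$. Condition on the past at round $m_{k-1}$, with tuning $k-1$ successful, and label $c$ accordingly. Using the true matrices, put
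$$\varepsilon_m=T(x_m-c),\qquad e_m=T(x_m-z_m),\qquad \psi_m=(\varepsilon_m,e_m).$$
Initially $|\psi_m|=O(1/k)$. Call the run *intact* as long as $|\psi|$ has not exceeded $k^{-1/2}$ and tuning $k$, if already passed, succeeded without a reset.

For $z$ near $c$ and small $\alpha$, (1) gives
$$p(z,\alpha)-p(z,-\alpha)=2(\Lambda+o(1))\alpha.$$
The distortion with weights $\alpha$ is
$$\Phi(z,\alpha)+\alpha\cdot p(z,\alpha)=D(z)+\tfrac12\alpha^T(\Lambda+o(1))\alpha.\tag{14}$$
So, while the run is intact, the $r_t$ of round $m$ sum to
$$(1+o(1))\big(|\varepsilon_m-e_m|^2+\gamma|FS^{-1}e_m|^2\big).\tag{15}$$

Given the past, $y$ has mean $v+o(|v|)$ and covariance $I+o(1)$. The average $\bar\xi_m$ has mean $-(H+o(1))(x_m-c)+O(m^{-3/4})$ and covariance $V/(2N)+o(1)$. The cross-covariance of $y$ and $\bar\xi_m$ is $o(1)$, because the two samples of a pair enter $y$ with opposite signs. Therefore
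$$\psi_{m+1}=\psi_m+\frac{-J\psi_m+\mu_m+\omega_m}m,\qquad J=\begin{pmatrix}I&0\\I&I+AS^{-1}\end{pmatrix}.$$
Here, for a deterministic $\delta_k\to0$, the remainder satisfies $|\omega_m|\le\delta_k|\psi_m|+O(m^{-3/4})$. The $\mu_m$ are martingale differences of size $O(m^{1/4})$, with conditional covariance within $\delta_k$ of
$$\Gamma=\begin{pmatrix}A&A\\A&2A+S\end{pmatrix}.$$

**Step 4: Stability and covariance.** Use the Euclidean structure $\|\psi\|^2=|\varepsilon|^2+|e|^2/100$. In it, $\langle\psi,J\psi\rangle\ge0.95\|\psi\|^2$, so $\|I-J/m\|\le1-0.9/m$ for large $m$.

Set $\mu_m=0$ once the run ceases to be intact, and define
$$\tilde\psi_{m+1}=(I-J/m)\tilde\psi_m+\mu_m/m,\qquad \tilde\psi_{m_{k-1}}=0.$$
Then $\tilde\psi_m$ is a sum of martingale differences whose squared bounds total
$$O\Big(\sum_{i<m}i^{-3/2}(i/m)^{1.8}\Big)=O(m^{-1/2}).$$
By Azuma's inequality, $\|\tilde\psi_m\|\le m^{-1/5}$ for all $m$ in both stages, outside a negligible event.

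Subtract the two recursions. If the run is intact before round $m$, then
$$\|\psi_m-\tilde\psi_m\|\le O(1)\Big[\frac1k\Big(\frac{m_{k-1}}m\Big)^{0.8}+m^{-3/4}+\delta_k\sum_{m_{k-1}\le i<m}\frac1i\Big(\frac im\Big)^{0.8}\|\tilde\psi_i\|\Big].\tag{16}$$
By induction, outside a negligible event, $\|\psi_m\|=O(1/k)$ throughout and $\|\psi_{m_k}\|=O(m_k^{-1/5})$. A successful tuning $k$ then keeps the labeling and causes no reset. So the run stays intact outside a negligible event.

It follows that $E\mu_m\mu_m^T=\Gamma+o(1)$. Hence $\Sigma_m=mE\tilde\psi_m\tilde\psi_m^T$ satisfies
$$\Sigma_{m+1}=\Sigma_m+\frac{\Sigma_m-J\Sigma_m-\Sigma_mJ^T+\Gamma+o(1)}m+O\Big(\frac{\|\Sigma_m\|}{m^2}\Big).$$
All eigenvalues of $J$ are at least $1$, so this recursion is stable. Direct substitution shows that its equilibrium is $\mathrm{diag}(A,S)$. Thus $\Sigma_m$ is bounded, and tends to $\mathrm{diag}(A,S)$ uniformly over stage $k$ as $k\to\infty$.

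In stage $k$ we have $m_{k-1}\le m^{1/3}$, so the right side of (16) has $L^2$ norm $o(m^{-1/2})$. The expectation of (15) over intact runs is therefore $1/m$ times
$$\mathrm{tr}A+\mathrm{tr}S+\gamma\,\mathrm{tr}(I+AS^{-1})+o(1)=\mathrm{tr}A+2\,\mathrm{tr}S+N\gamma+o(1)=C(P)+o(1).$$

**Step 5: Summation.** The rounds up to time $n$ contribute $(C(P)+o(1))\log n$ on the good events of Step 4.

On the same events, by (14), tuning interval $k$ has expected cost
$$O\big((4^km_k^{-2/5}+k^4)\log k\big).$$
Only $O(\log\log n)$ stages begin before time $n$, so these costs total $o(\log n)$.

On every sample path, $|z|=O(k)$ after tuning $k$, and $z$ moves by $O(k^2/m)$ in round $m$. Hence $r_t=O(k^49^k)$ throughout stage $k$, whatever the partition. The stage has $O(m_k^3)$ samples, so the negligible events contribute $O(1)$ in total. This proves $R_n(P)=(C(P)+o(1))\log n$.

Finally, by the Borel–Cantelli lemma, almost surely only finitely many of the negligible events occur. Then the codebook tends to $c$ and all weights tend to zero, so $r_t\to0$. ∎
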